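\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf An Additive Approximation Scheme for Assigning Range-Sensor Teams in Fixed Dimension, and the Hardness of Relative Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide range sensors into disjoint teams, one for each target, so that the targets are as observable as possible. The value of a team is Zhou and Tokekar's lower bound on the inverse condition number of the observability matrix, which is neither monotone nor submodular. For every fixed dimension $d$ and fixed $\epsilon>0$, we give a randomized polynomial-time algorithm whose expected average value per target is within an additive $\epsilon$ of the optimum. The team sizes, the positions and the targets' speed bounds are arbitrary.

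The additive error cannot be replaced by a relative one. It is NP-hard to come within some constant factor of the optimum in the plane when the speed bounds may differ, even for pairs of sensors. The same holds in three dimensions when all targets are stationary. A constant factor is nevertheless attainable: we give a randomized $(\frac1{d+1}-\epsilon)$--approximation in every fixed dimension.
\end{abstract}

\section{Introduction}
Range sensors must cooperate to locate a target, and how well they do so depends on their geometry. A standard measure of this is the inverse of the condition number of the observability matrix~\cite{krener}. Zhou and Tokekar~\cite{zt,zt2} bounded this measure from below for a target with unknown input and asked how to assign sensors so as to maximize the sum of the bounds. They gave a $1/3$--approximation when every target receives two sensors. For teams of arbitrary size they showed that the bound is neither monotone nor submodular, and they turned to other measures.

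Earlier work on such objectives mostly concerns pairs. Isler et al.~\cite{isler} introduced the focus of attention problem, which has approximation schemes for other error measures when the sensors lie on a line~\cite{isler,gibson,goossens}. Pair assignment is also a special case of weighted 3-set packing, for which a recent preprint gives the ratio $2/3-\epsilon$~\cite{wang}. Brown, Laddha and Singh~\cite{brown} allow large teams, but maximize the smallest eigenvalue of a single matrix of constant dimension. These results do not cover many targets competing for teams of unbounded size. Such teams can be essential. Give a stationary target one sensor at distance $\sqrt k$ along one axis and $k$ sensors at distance $1$ along the other. The whole team has value $1$, while every pair has value at most $1/\sqrt k$.

Our first contribution is a polynomial-time approximation scheme, with additive error, for the general problem in any fixed dimension (Section~\ref{sec:ptas}). With $N$ sensors, one team may draw on $\Theta(\log N)$ distance scales. A dynamic program that counts the sensors used at each scale therefore has quasi-polynomially many states. We round each count at random so that it takes only constantly many values. The coins are tossed after the corresponding decision, which prevents the program from profiting systematically from the errors. One bipartite matching then repairs them. We use the shifted quadtree of Arora~\cite{arora} and the shifting technique of Hochbaum and Maass~\cite{hm}. Randomly rounded counters were used in dynamic programs on graphs of small width by Lampis~\cite{lampis}.

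Our second contribution is a $(\frac1{d+1}-\epsilon)$--approximation in fixed dimension $d$, which remains meaningful however small the optimum is (Section~\ref{sec:const}). In the plane, it extends the ratio $1/3$, up to $\epsilon$, from pairs to all teams. The rounding is due to Feige et al.~\cite{mph}. We show that it applies to the condition number.

Our third contribution is to rule out an approximation scheme with relative error unless $\mathrm P=\mathrm{NP}$, both in the plane with unequal speed bounds and in three dimensions with stationary targets (Section~\ref{sec:hard}). Pair assignment is stated to be NP-complete in~\cite{zt}, without a reduction. Our reductions use the geometric objective itself.

\section{Problem Formulation}
Fix $d\ge2$. The input consists of sensor positions $p_1,\dots,p_N\in\mathbb Q^d$, target positions $o_1,\dots,o_L\in\mathbb Q^d$ and rational speed bounds $u_1,\dots,u_L\ge0$. Positions may coincide. Running times are measured in the bit length of the input.

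For a matrix $O$ with $d$ columns, let $\sigma_{\min}(O)$ and $\sigma_{\max}(O)$ be the square roots of the extreme eigenvalues of $O^TO$. Put
\[
f(O,u):=\frac{\sigma_{\min}(O)}{\sqrt{\sigma_{\max}^2(O)+u^2}}\in[0,1],
\]
with $f=0$ if $O$ has rank less than $d$. For a team $S$ of sensors, let $O_l(S)$ have the rows $p_i-o_l$, $i\in S$. The \emph{value} of $S$ for target $l$ is $\omega_l(S):=f(O_l(S),u_l)$. For $d=2$ this is the bound in \cite[Theorem~1]{zt}.

\begin{problem}[Unique Pair Assignment]\label{p:pair}
For $d=2$ and $N\ge2L$, choose disjoint pairs of sensors $S_1,\dots,S_L$ that maximize $\sum_l\omega_l(S_l)$.
\end{problem}

\begin{problem}[General Assignment]\label{p:gen}
Choose disjoint, possibly empty, teams $S_1,\dots,S_L$ that maximize $\sum_l\omega_l(S_l)$.
\end{problem}

In either problem, $\OPT$ denotes the optimum. We write $\OPT_\theta$ for the optimum when values below $\theta$ count as zero. Clearly $\OPT_\theta\ge\OPT-\theta L$.

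\section{Bounding the Loss of Observability}
Both of our algorithms choose tentative teams and then take some sensors away. We give two bounds on the resulting loss. The first applies to well-conditioned teams and also allows the sensors to move.

\begin{lem}\label{l:stab}
Let $0<\theta<1$, $\Lambda:=4d/\theta^2$, $f(O,u)\ge\theta/2$ and $T:=\|O\|_F^2$. Obtain $O'$ from $O$ by deleting rows of total squared length at most $tT$ and then adding a matrix of Frobenius norm at most $\mu\sqrt T$. If $0\le u'\le u+\mu\sqrt T$, then
\[
f(O',u')\ge\bigl(1-\Lambda(t+3\mu)\bigr)f(O,u).
\]
\end{lem}
\begin{proof}
We may assume $\Lambda(t+3\mu)<1$. Let $\sigma=\sigma_{\min}(O)$. Then $T\le d\sigma_{\max}^2(O)\le\Lambda\sigma^2$, so
\[
\sigma_{\min}(O')\ge\sqrt{\sigma^2-tT}-\mu\sqrt T\ge(1-\Lambda t-\Lambda\mu)\sigma .
\]
The denominator of $f$ is at least $\sigma$ and grows by at most $2\mu\sqrt T$. It therefore grows by a factor of at most $1+2\Lambda\mu$.
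\end{proof}

The second bound needs no lower bound on the value. Write $M(S):=O_l(S)^TO_l(S)$.

\begin{lem}\label{l:cb}
If $\omega_l(S)>0$, there is a random $d$-element subset $I$ of $S$ such that $\omega_l(S')\ge\omega_l(S)\Pr[I\subseteq S']$ for every $S'\subseteq S$.
\end{lem}
\begin{proof}
Choose $I$ with probability $\det M(I)/\det M(S)$. By the Cauchy--Binet formula these probabilities sum to one, and $r:=\Pr[I\subseteq S']=\det M(S')/\det M(S)$. The eigenvalues of $M(S)^{-1/2}M(S')M(S)^{-1/2}$ lie in $[0,1]$ and have product $r$, so each is at least $r$. Thus $rM(S)\preceq M(S')\preceq M(S)$, and $\omega_l(S')\ge\sqrt r\,\omega_l(S)\ge r\,\omega_l(S)$.
\end{proof}

For the hardness results we also need an upper bound. Let $x$ be a column of $O$, and suppose that some column lies at distance $\Delta$ from the span of the others. Then $\sigma_{\max}(O)\ge|x|$ and $\sigma_{\min}(O)\le\Delta$, so
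\begin{equation}\label{e:upper}
f(O,u)\le\Delta\big/\sqrt{|x|^2+u^2}.
\end{equation}

\section{Assignment Algorithms}
\subsection{An additive approximation scheme for Problems~\ref{p:pair} and~\ref{p:gen}}\label{sec:ptas}

\begin{thm}\label{t:ptas}
Fix $d\ge2$ and $\epsilon,\theta\in(0,1)$. There is a randomized polynomial-time algorithm for Problem~\ref{p:gen} with expected value at least $(1-\epsilon)\OPT_\theta$. Consequently, for every fixed $\epsilon>0$, expected value at least $\OPT-\epsilon L$ is attainable in polynomial time. Both statements also hold for Problem~\ref{p:pair}.
\end{thm}

We describe the algorithm here and prove Lemmas~\ref{l:plan}--\ref{l:repair} in the appendix. We may take $\epsilon$ and $\theta$ rational and $N\ge2$. Let $\eta$ be a negative power of two, sufficiently small in terms of $d,\epsilon,\theta$. Constants hidden in error bounds such as $O(\eta)$ depend only on $d$ and $\theta$. Constants in bounds on size, memory and time may also depend on $\eta$. Set
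\[
\kappa:=\Bigl\lceil\log_2\frac{\sqrt d}{\eta^2}\Bigr\rceil,\qquad
H:=\Bigl\lceil\frac1\eta\Bigl(1+\log_2\frac{2d\sqrt N}{\eta^4}\Bigr)\Bigr\rceil,\qquad
D:=2^{d\kappa}H,\qquad \delta:=\Bigl(\frac\eta{13}\Bigr)^4 .
\]
Note that $H$ and $D$ are $O(\log N)$.

\paragraph{Blocks.}
Values do not change if we translate all positions, or scale positions and speed bounds by a common factor. We may thus assume that all coordinates are integers in $[0,2^J]$. Translate all points by one uniformly random vector in $\{0,\dots,2^J-1\}^d$. A \emph{cube of level $j\in\mathbb Z$} is a half-open dyadic cube of side $2^j$. For any two input points and any power of two $s$,
\begin{equation}\label{e:sep}
\Pr[\text{$p$ and $o$ lie in different cubes of side $s$}]\le\sqrt d\,|p-o|/s .
\end{equation}

Choose a uniformly random residue class modulo $H$, and call its members \emph{cut levels}. Let $j_0$ be the largest cut level with $2^{j_0}\le\eta^3/(2d\sqrt N)$, and let $j_1$ be the smallest with $2^{j_1}\ge2^{J+1}\sqrt{dN}/\eta$. The cubes of levels $j_0,\dots,j_1$ that contain an input point form a tree of polynomial size. Let $n_C$ be the number of sensors in the cube $C$.

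A \emph{block} consists of a cube at a cut level above $j_0$, its \emph{root}, and the descendants of that cube down to the next cut level, where its \emph{leaves} lie. Each leaf above level $j_0$ is the root of a \emph{child block}. Within a block, let $z$ be the side of the leaves and $Z=2^Hz$ the side of the root. A target in the block is \emph{slow} if $u_l\le z$, and \emph{new} if $z<u_l\le Z$. The block does not use faster targets.

\paragraph{Orders.}
Fix a block and a leaf $F$. The \emph{owner} of a cube is its ancestor $\kappa$ levels up. Let $v_C$ be the vector from the center of $F$ to the center of $C$. A cube $C$ of the block is \emph{admissible} for $F$ if $n_C>0$, its owner belongs to the block and contains $F$, and $\diam C\le2\eta|v_C|$. At most $D$ cubes are admissible. Since $F$ is no larger than $C$,
\begin{equation}\label{e:move}
|(p-o)-v_C|\le\diam C\qquad(p\in C,\ o\in F).
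\end{equation}

An \emph{order} for a slow or new target $l$ in $F$ specifies the following.
\begin{itemize}
\item A count $k_C=\lceil m_Cq/|v_C|^2\rceil\le n_C$ for each admissible $C$. Here $q$ is a power of two in $[\eta z^2/(2D),\,dNZ^2]$, and the $m_C$ are nonnegative integers with sum at most $2D/\eta$.
\item A \emph{nominal value} $\rho\in\eta\mathbb Z$ with $\theta/2\le\rho\le f(\tilde O,\max\{u_l,z\})$, where $\tilde O$ has $k_C$ rows equal to $v_C$ for each $C$.
\end{itemize}
There are at most $2^{D+2D/\eta}$ vectors $(m_C)$, so the orders can be listed in polynomial time. All slow targets in $F$ have the same list.

An order makes $k_C$ \emph{requests} for a sensor in $C$. Each has \emph{weight} $\Lambda\rho|v_C|^2/\|\tilde O\|_F^2$, so the total weight of the order is $\Lambda\rho$. Suppose that some of its requests are served by distinct sensors in the requested cubes, forming a team $S$. Lemma~\ref{l:stab} with $\mu=2\eta$, together with~\eqref{e:move}, gives
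\begin{equation}\label{e:sound}
\omega_l(S)\ge(1-6\Lambda\eta)\rho-(\text{weight of the unserved requests}).
\end{equation}

A \emph{plan} is a family of orders, at most one per target over all blocks, whose requests can all be served by distinct sensors.

\begin{lem}\label{l:plan}
There is a plan, depending on the random blocks, with $\E\sum\rho\ge(1-O(\eta))\OPT_\theta$.
\end{lem}

\paragraph{Rounded counters.}
The \emph{grain} $g_C$ is the largest power of two not exceeding $\max\{1,\delta n_C\}$. Every non-root cube of a block has a counter $y_C$, initially zero. To \emph{charge} $k$ requests to $C$, we round $k$ at random to one of the two neighboring multiples $\hat k$ of $g_C$, with $\E\hat k=k$, and add $\hat k$ to $y_C$. There is no error when $g_C=1$. In all cases,
\begin{equation}\label{e:var}
\E(\hat k-k)^2\le k\min\{g_C,\delta n_C\}.
\end{equation}

The \emph{class} of a cube with $n_C>0$ is $\lfloor\log_{1+\eta}n_C\rfloor$. A \emph{checkpoint} is a cube that is maximal under inclusion among the non-root cubes of its block having its class. Every non-root cube $C'$ with $n_{C'}>0$ lies in a checkpoint with at most $(1+\eta)n_{C'}$ sensors. The checkpoints of the block that contain $C'$ have distinct classes. Summing over them gives
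\begin{equation}\label{e:geo}
\sum_{C\supseteq C'}\frac{n_{C'}}{n_C}\le\sum_{C\supseteq C'}\Bigl(\frac{n_{C'}}{n_C}\Bigr)^{1/2}\le\sum_{i\ge0}(1+\eta)^{(1-i)/2}=O(1/\eta).
\end{equation}

\paragraph{A game against chance.}
For each block and all integer budgets $0\le A\le L$ and $0\le B\le N$, we define a one-player game with value $V(A,B)$. The player traverses the block depth first and acts as follows at each leaf $F$.
\begin{enumerate}
\item The player chooses budgets $A_F$, at most the number of slow targets in $F$, and $B_F\le n_F$. This earns the value $V_F(A_F,B_F)$ of the child block's game, or zero if there is no child block.
\item The player has one turn for each new target in $F$ and for all but $A_F$ of the slow targets. A turn is either a pass or the announcement of an order, which earns $(1-\epsilon/2)\rho$.
\item After each announcement, the player takes the cubes $C$ of the order one at a time. The $k_C$ requests are either charged to $C$, or \emph{waived} at a cost equal to their weight. The outcome of a charge is seen only after the decision to make it.
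\end{enumerate}
At the end of the play, let
\[
\load(C):=\sum_{F\subseteq C}B_F+\sum_{C'\subseteq C}y_{C'},
\]
where the sums run over the leaves and the cubes of the block. These loads can be checked approximately with little memory.

\begin{lem}\label{l:mon}
There is a deterministic polynomial-time \emph{monitor} that follows the play and stores $O(\log N)$ bits besides the position in the traversal. It accepts if $\load(C)\le(1+\eta)n_C$ for every checkpoint $C$. It rejects if $\load(C)>(1+2\eta)n_C$ for some checkpoint $C$.
\end{lem}

A play is \emph{legal} if the monitor accepts, the number of orders plus $\sum_FA_F$ is at most $A$, and the unrounded number of charged requests plus $\sum_FB_F$ is at most $B$. We let $V(A,B)$ be the largest expected earnings of a strategy that is legal with probability one. Choosing zero budgets and always passing is such a strategy.

A state consists of the position in the traversal, the monitor's memory, the two budget totals, the remaining turns at the current leaf, and the current order with a position in it. There are polynomially many states. Backward induction, applied to the blocks from the bottom up, therefore computes all values and optimal strategies in polynomial time. Let $V^*$ be the value of the top block with budgets $(L,N)$.

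\begin{lem}\label{l:game}
Every plan satisfies $V^*\ge(1-\epsilon/2-O(\eta))\sum\rho$.
\end{lem}

\medskip\noindent\textbf{Algorithm 1 (Assignment with Rounded Counters).}
\begin{enumerate}
\item Draw the blocks and solve all games.
\item Play the top block optimally with budgets $(L,N)$. Recursively play each child block optimally, with the budgets chosen for it and fresh coins.
\item From the bottom up, give the announced orders to distinct targets. This is possible because the blocks below a leaf $F$ use at most $A_F$ of its slow targets and none of its new ones.
\item Join each charged request to the sensors in its cube. Find a matching that maximizes the weight of the matched requests, and output the resulting teams.
\end{enumerate}

\begin{lem}\label{l:repair}
For any fixed blocks, the expected weight of the charged requests left unmatched is at most $O(\eta)\,\E\sum\rho$, where the sum is over all announced orders.
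\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:ptas}]
Fix the blocks. By~\eqref{e:sound} and Lemma~\ref{l:repair}, the expected value of the output is at least
\[
(1-O(\eta))\,\E\sum\rho-\E[\text{waived weight}]\ \ge\ (1-\epsilon/2)\,\E\sum\rho-\E[\text{waived weight}]\ =\ V^*.
\]
By Lemmas~\ref{l:plan} and~\ref{l:game}, the mean of $V^*$ over the blocks is at least $(1-\epsilon)\OPT_\theta$. The additive statement follows by using $\epsilon/2$ for both parameters, since $\OPT\le L$.

For Problem~\ref{p:pair}, allow only orders with at most two requests. Lemma~\ref{l:plan} still holds, because its proof never enlarges a team. Output teams with fewer than two sensors have value zero, and we complete them to pairs arbitrarily.
\end{proof}

\subsection{A $(\frac1{d+1}-\epsilon)$--approximation algorithm for Problem~\ref{p:gen}}\label{sec:const}
Theorem~\ref{t:ptas} says little when most targets are poorly observable under every assignment. Lemma~\ref{l:cb} covers this case. In the language of Feige et al.~\cite{mph}, it provides positive lower envelopes of rank $d$, so their rounding applies. We also need to solve the underlying linear program.

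\begin{thm}\label{t:const}
For fixed $d\ge2$ and $\epsilon>0$, there is a randomized polynomial-time algorithm for Problem~\ref{p:gen} with expected value at least $(\frac1{d+1}-\epsilon)\OPT$.
\end{thm}
\begin{proof}
Let $\gamma>0$ be small and rational. Fix a target $l$ and a set $I$ of $d$ sensors whose rows form a basis. Let $c_i$ be the coordinate vector of $p_i-o_l$ in this basis. Round the entries of $c_ic_i^T$ to multiples of $\gamma/(dN)$, and call the result $E_i$. A team $S\supseteq I$ with $\|c_i\|_\infty\le1$ for all $i\in S$ has the \emph{signature} $(l,I,\sum_{i\in S}E_i)$. There are polynomially many signatures. Every team of positive value has one: choose $I\subseteq S$ with the largest absolute determinant and apply Cramer's rule. Given prices on the sensors, a dynamic program over the partial sums of the $E_i$ finds the cheapest team with a given signature, if there is one.

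The matrix $\sum_{i\in S}c_ic_i^T$ dominates the identity and is within $\gamma$ of $\sum_{i\in S}E_i$ in operator norm. Hence any two teams with a common signature satisfy $M(S)\preceq(1+2\gamma)M(S')$, and their values differ by a factor of at most $1+2\gamma$. From one representative we compute a rational $\nu$ with $(1-O(\gamma))\omega_l(S)\le\nu\le\omega_l(S)$ for all teams with that signature.

Take a nonnegative variable, with profit $\nu$, for each signature and each of its teams. Require the variables involving any one target or any one sensor to sum to at most one. The dynamic program is a separation oracle for the dual. The ellipsoid method~\cite{gls} thus finds a solution of polynomial support with profit at least $(1-O(\gamma))\OPT$.

Now round as in~\cite{mph}. Each target independently draws a team from this solution, taking the empty team with the remaining probability. The targets are ordered uniformly at random, and each sensor goes to the first target that drew it. Fix the team drawn by $l$ and any $d$ of its sensors. The number $X$ of other targets that draw at least one of them has mean at most $d$. So $l$ keeps all $d$ sensors with probability $\E\frac1{1+X}\ge\frac1{d+1}$. Lemma~\ref{l:cb} completes the proof.
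\end{proof}

\section{Hardness of Relative Approximation}\label{sec:hard}
We now show that $\OPT_\theta$ cannot be replaced by $\OPT$ in Theorem~\ref{t:ptas}, unless $\mathrm{NP}=\mathrm{RP}$.

\begin{thm}\label{t:plane}
There is a constant $c_0>0$ such that it is NP-hard to approximate Problem~\ref{p:pair} within a factor $1-c_0$ when the speed bounds may differ. The same holds for Problem~\ref{p:gen} in every fixed dimension $d\ge2$.
\end{thm}

In three dimensions the speed bounds are not needed, so the hardness applies to the inverse condition number itself.

\begin{thm}\label{t:space}
There is a constant $c_1>0$ such that it is NP-hard to approximate Problem~\ref{p:gen} within a factor $1-c_1$ when $d=3$ and all $u_l=0$.
\end{thm}

Both proofs are in the appendix. The hard instances have exponentially large coordinates, of polynomial bit length, and exponentially small values. Theorem~\ref{t:ptas} explains why the values are small: it gives relative error $\epsilon$ whenever $\OPT/L$ is bounded below by a constant.

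\section{Conclusion}
The inverse condition number can be optimized over teams of arbitrary size despite its lack of submodularity. In fixed dimension, the best average value can be approached within any fixed additive error, and the optimum can always be approximated within a constant factor. Arbitrarily small relative error is NP-hard in general. The exponent in the running time of Algorithm~1 grows rapidly with $d$ and $1/\epsilon$, so a practical version remains to be found. We also leave open the best constant factor, and whether there is a polynomial-time scheme with relative error in the plane when all targets share one speed bound.

\appendix
\section*{Appendix}
\subsection*{Proof for Lemma~\ref{l:plan}}
\begin{proof}
Take an assignment attaining $\OPT_\theta$. Consider one of its teams $S$ with value $\omega\ge\theta$, for a target at $o$ with speed bound $u$. Let $R^2=\sum_{p\in S}|p-o|^2$. Then $1\le R\le2^J\sqrt{dN}$ and $u\le R/\theta$.

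The interval $(\eta^3R/(2d\sqrt N),\,R/\eta)$ contains at most $\eta H$ powers of two. If one of them belongs to a cut level, we discard the team. This has probability at most $\eta$. Otherwise some block containing $o$ has
\[
z\le\eta^3R/(2d\sqrt N),\qquad Z\ge R/\eta\ge u .
\]
We construct an order in this block.

First delete the sensors with $|p-o|<\eta R/\sqrt N$. Their rows have total squared length at most $\eta^2R^2$. For every other sensor $p$, let $s(p)$ be the side of the smallest cube containing $p$ and $o$. Delete $p$ if $s(p)>|p-o|/\eta$. By~\eqref{e:sep}, this has probability at most $2\sqrt d\,\eta$.

For a surviving sensor $p$, let $C(p)$ be the cube of side $2^{-\kappa}s(p)$ containing it. The owner of $C(p)$ contains $o$ and has side $s(p)\le R/\eta\le Z$. Since $s(p)\ge|p-o|/\sqrt d$, the side of $C(p)$ is at least $\eta^2|p-o|/(2d)\ge z$. Moreover,
\[
\diam C(p)\le\eta^2s(p)\le\eta|p-o| .
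\]
By~\eqref{e:move}, $v_{C(p)}$ is within $\eta|p-o|$ of $p-o$, and so $C(p)$ is admissible for the leaf containing $o$.

Suppose that some sensor survives. Let $k^*_C$ count the survivors with $C(p)=C$, and put $T=\sum_Ck^*_C|v_C|^2$. Then $z^2\le T\le dNZ^2$ and $T\le(1+\eta)^2R^2$. Let $q$ be the power of two in $(\eta T/(2D),\eta T/D]$, and let $m_C=\lfloor k_C^*|v_C|^2/q\rfloor$. These choices are allowed in an order. The resulting counts satisfy
\[
k_C\le k_C^*,\qquad \sum_C(k_C^*-k_C)|v_C|^2\le Dq\le\eta T .
\]
Delete $k_C^*-k_C$ of the survivors counted by each $k^*_C$. Their rows have total squared length at most $2\eta R^2$.

Let $tR^2$ be the total squared length of all deleted rows, and put $\xi=\Lambda(t+3\eta)$. Discard the team if $\xi>1/4$, which includes the case of no survivors. Otherwise apply Lemma~\ref{l:stab} with $\mu=\eta$, noting that $z\le\eta R$. It gives $f(\tilde O,\max\{u,z\})\ge(1-\xi)\omega$. Rounding down to a multiple of $\eta$ yields a nominal value $\rho\ge\theta/2$.

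Set $\rho=0$ for discarded teams. Whenever the block exists, we have $\rho\ge(1-4\xi-\eta/\theta)\omega$. The expectation of $\xi$ restricted to this event is $O(\eta)$. Thus $\E\rho\ge(1-O(\eta))\omega$. Each order can be served from its own team, so the orders form a plan.
\end{proof}

\subsection*{Proof for Lemma~\ref{l:mon}}
\begin{proof}
A counter $y_C$ changes only while the traversal is inside the owner of $C$. The monitor keeps one exact running total $\Phi$. It adds $B_F$ to $\Phi$ when $B_F$ is chosen. As its last step inside a cube $Q$, it adds the counters of all cubes owned by $Q$. Hence, for every non-root cube $C$,
\begin{equation}\label{e:load}
\load(C)=(\text{increase of $\Phi$ during the visit to $C$})+\sum_{C'}y_{C'},
\end{equation}
where $C'$ ranges over $C$ and its descendants in the block fewer than $\kappa$ levels below it.

For each checkpoint $C$, the monitor accumulates in a register $e_C$ the increase of $\lfloor\Phi/g_C\rfloor$ during the visit to $C$. The increments telescope. Therefore $g_Ce_C$ differs from the first term of~\eqref{e:load} by at most $g_C-1\le\delta n_C$.

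The monitor stores $y_C$ and $e_C$ only for cubes with $n_C>0$ that lie at most $2\kappa$ levels below a cube on the current path from the root. There are $O(H)$ such cubes. It tests a checkpoint $C$ on leaving the owner of $C$, or on leaving the root if the owner is outside the block. The quantities needed for the test change only during this visit, and they are stored throughout it. The test uses $g_Ce_C$ in~\eqref{e:load} and rejects if the result exceeds $(1+\eta+\delta)n_C$. As $2\delta\le\eta$, the test has both required properties.

The monitor also rejects as soon as $\Phi>2N$, or some $y_C>2n_C$, or some $g_Ce_C>3n_C$. None of these events occurs if all checkpoints have load at most $(1+\eta)n_C$, since every non-root cube then has load at most $2n_C$. Now $y_C$ is a multiple of $g_C$ and $g_C>\delta n_C/2$. So each stored $y_C$ and $e_C$ takes $O(1/\delta)$ values, and the memory is $O(H+\log N)=O(\log N)$ bits.
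\end{proof}

\subsection*{Proof for Lemma~\ref{l:game}}
\begin{proof}
We argue by induction from the bottom blocks up. Give each block budgets equal to the numbers of orders and requests that the plan places in it and below it. We show that its game earns, in expectation, at least $(1-\epsilon/2-O(\eta))\rho$ for each of these orders, with the same constant in every block. Increasing the top budgets to $(L,N)$ cannot lower the value.

At each leaf $F$, the player gives the child block the budgets just described. This is allowed, because the plan's orders below $F$ belong to distinct slow targets in $F$ and are served by distinct sensors in $F$. The player then announces the plan's orders at $F$. It remains to say which requests are waived.

For a checkpoint $C$ and a power of two $g$ with $2\le g\le\delta n_C$, let $X_{C,g}$ be the running sum of $\hat k-k$ over this block's charges to cubes $C'\subseteq C$ with $g_{C'}=g$. Put $b_{C,g}=n_C(g/n_C)^{1/4}$. The player waives the requests for $C'$ exactly when $g:=g_{C'}\ge2$ and some checkpoint $C\supseteq C'$ currently has $X_{C,g}>b_{C,g}$.

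Under this rule $X_{C,g}\le b_{C,g}+g\le2b_{C,g}$ at all times. The plan has at most $n_C$ requests inside $C$, and charges with grain $1$ are exact. Thus, whatever the coins,
\[
\load(C)\le n_C+\sum_g2b_{C,g}\le n_C+\frac{2\delta^{1/4}}{1-2^{-1/4}}\,n_C\le(1+\eta)n_C .
\]
The strategy is therefore always legal.

Each $X_{C,g}$ is a martingale, and~\eqref{e:var} gives $\E X_{C,g}^2\le gn_C$ at every step. By Chebyshev's inequality and~\eqref{e:geo}, a given request for $C'$ is waived with probability at most
\[
\sum_{C\supseteq C'}\frac{gn_C}{b_{C,g}^2}=\sum_{C\supseteq C'}\Bigl(\frac g{n_C}\Bigr)^{1/2}=O(\delta^{1/2}/\eta)=O(\eta).
\]
The expected cost of waiving is hence $O(\eta)\Lambda\rho$ for each order of this block. The earnings from the child blocks are collected in full, so the losses do not accumulate.
\end{proof}

\subsection*{Proof for Lemma~\ref{l:repair}}
\begin{proof}
Fix $\tau>0$. Let $U_\tau$ be the set of charged requests, over all blocks, with weight greater than $\tau$. Let $K_{C'}$ be the number of them charged to $C'$. For a checkpoint $C$, let $Y_C$ be the sum of $k-\hat k$ over the charges of such requests to cubes $C'\subseteq C$ of the same block.

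The size and the weight of a charge are fixed before its coin is tossed. So $Y_C$ is a sum of martingale differences under any strategy, and~\eqref{e:var} gives
\[
\E Y_C^2\le\delta\sum_{C'\subseteq C}n_{C'}\,\E K_{C'},
\]
again with $C'$ in the same block. Let $\Xi_\tau=\sum_C(Y_C-\eta n_C)^+$, summed over the checkpoints of all blocks. Using $(y-b)^+\le y^2/(4b)$ and~\eqref{e:geo}, we obtain
\[
\E\,\Xi_\tau\le O(\delta/\eta^2)\,\E|U_\tau|\le O(\eta)\,\E|U_\tau| .
\]

Next we count the members of $U_\tau$ whose cubes lie inside a checkpoint $C$. Higher blocks contribute none, since their cubes are too large. Lower blocks contribute at most $\sum_{F\subseteq C}B_F$, since all plays are legal. As every $\hat k$ is nonnegative, the count is at most
\[
\load(C)+Y_C\le(1+3\eta)n_C+(Y_C-\eta n_C)^+ .
\]

Let $U'\subseteq U_\tau$, and let $\Gamma(U')$ be the set of sensors adjacent to it. The maximal cubes requested by $U'$ are disjoint, and their sensors form $\Gamma(U')$. Enlarge each of these cubes to the checkpoint of the same class in its block. Summing the last bound over the distinct checkpoints so obtained gives
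\[
|U'|\le(1+3\eta)(1+\eta)|\Gamma(U')|+\Xi_\tau .
\]
Thus $|U'|-|\Gamma(U')|\le5\eta|U_\tau|+\Xi_\tau$. By the deficiency form of Hall's theorem, all but $5\eta|U_\tau|+\Xi_\tau$ members of $U_\tau$ can be matched.

The sets of requests that can be matched form a matroid. The greedy algorithm, run in order of decreasing weight, therefore matches the largest possible number of members of $U_\tau$ for all $\tau$ at once. The expected unmatched weight is at most
\[
\int_0^\infty\E\bigl[5\eta|U_\tau|+\Xi_\tau\bigr]\,d\tau\le O(\eta)\,\E\int_0^\infty|U_\tau|\,d\tau\le O(\eta)\,\Lambda\,\E\sum\rho .\qedhere
\]
\end{proof}

\subsection*{Proof for Theorem~\ref{t:plane}}
\begin{proof}
Consider 3CNF formulas with $n$ variables and $m=5n/3$ clauses in which each variable occurs exactly five times. Feige~\cite{feige} showed that, for some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every truth assignment violates at least $\gamma m$ clauses. We realize geometrically the truth-setting cycles of the classical reduction to three-dimensional matching~\cite{gj}. All $o(1)$ terms are uniform as $n\to\infty$.

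\emph{Construction.} Put $G=2^{10n}$, $w=G^{-m-2}$ and $X_i=2^{12}4^i$. For $0\le j\le m$, put $U_j=G^{j+1}$ and $h_j=wU_j<1$.

Variable $i$ has ten sensors, at $(X_i+2^k,0)$ for $k=1,\dots,10$. Regard them as a cycle in this order, and label its edges alternately with the two literals of the variable. Each edge has a target whose abscissa is the midpoint of the edge. Each occurrence of a literal in clause $j$ takes a separate target with that label and gives it \emph{type} $j$. The remaining targets have type $0$. A target of type $j$ has ordinate $-h_j$ and speed bound $U_j$. Clause $j$ has two sensors, at $(\pm U_j,h_j)$.

Give each variable sensor the \emph{price} $\alpha=1/\sqrt2$ and each clause sensor the price $\beta=\sqrt{2/3}$. For a target of type $j$, the following teams are \emph{intended}.
\begin{itemize}
\item The two ends of its edge. The rows are $(\pm s,h_j)$ with $1\le s\le2^9$, so the value is $(2\alpha+o(1))w$.
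\item The two sensors of clause $j$, if $j\ge1$. The determinant has absolute value $4U_jh_j$ and $\sigma_{\max}=(\sqrt2+o(1))U_j$, so the value is $(2\beta+o(1))w$.
\end{itemize}

\emph{Other teams.} We claim that, for a constant $c>0$ and large $n$, every other team has value at most $(1-c)w$ times its price. Let the target have type $j$, and let the team have $K\ge2$ sensors and value $\omega$. Its price is at least $\alpha K$. We apply~\eqref{e:upper} with $x$ the first column and $\Delta$ the distance of the second column from the span of $x$. We omit factors $1+o(1)$.

\textbf{Case 1}: The team contains a sensor of a clause $k>j$. The sensors of the largest such $k$ dominate both columns. Hence $\omega/w\le1\le\alpha K/\sqrt2$.

\textbf{Case 2}: The largest clause represented is $j$, with one sensor. Subtract from the second column the multiple of $x$, with coefficient $O(w)$, that cancels this sensor's entry. Every other entry is then $(1+o(1))h_j$. Hence $\omega/w\le\sqrt{(K-1)/2}\le\alpha K/2$.

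\textbf{Case 3}: The largest clause represented is $j$, with both sensors. Then $K\ge3$, and $\omega/w\le\sqrt{(K+6)/3}\le K/\sqrt3=\sqrt{2/3}\,\alpha K$.

\textbf{Case 4}: No clause $k\ge j$ is represented. All entries of the second column are $(1+o(1))h_j$, so $\omega/w\le\sqrt K$. This suffices if $K\ge3$. It also suffices if $K=2$ and a clause sensor is used, because $\alpha+\beta>\sqrt2$. For two variable sensors,
\[
\Delta^2=h_j^2\Bigl(2-\frac{(x_1+x_2)^2}{x_1^2+x_2^2}\Bigr).
\]
It is enough to show $|x_1+x_2|\ge2^{-10}\max\{|x_1|,|x_2|\}$. Let the target belong to variable $i$. If both sensors do too, then $|x_1|,|x_2|\le2^{10}$ and $x_1+x_2$ is a nonzero integer, by uniqueness of binary expansions. Sensors of earlier variables lie to the left of the target, at horizontal distances in $[2^{11},X_i]$. Sensors of later variables lie to its right, at distances at least $2X_i$. So in all remaining situations either $x_1$ and $x_2$ have the same sign, or one is at least twice the other in absolute value. This proves the claim.

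\emph{The gap.} Let $\Pi=10n\alpha+2m\beta=\Theta(m)$ be the total price. Suppose that the formula is satisfiable. Give each target labeled with a false literal the ends of its edge. Give the sensors of each clause to the target of one of its true occurrences. Every sensor is then in an intended team, so $\OPT\ge(1-o(1))\Pi w$.

Conversely, suppose that an assignment has $W$ sensors outside intended teams. Its value is at most $((1+o(1))\Pi-c\alpha W)w$. If all ten sensors of a variable are in intended teams, these teams are the five edges with one label, and we make that literal false. Set the other variables arbitrarily. A clause is satisfied whenever its sensors form an intended team for a target of such a fully covered variable. Hence at most $5W$ clauses are violated. In the negative case $W\ge\gamma m/5$, which gives a constant relative gap for Problem~\ref{p:gen} in the plane.

\emph{Pairs.} Add $2L$ sensors at $(rG^{m+3},0)$ for $r=1,\dots,2L$. By~\eqref{e:upper}, a pair containing one of them has value $O(w/G^2)$. They ensure $N\ge2L$ and supply the idle targets. Since intended teams are pairs, the gap persists for Problem~\ref{p:pair}.

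\emph{Higher dimensions.} Embed the planar instance of Problem~\ref{p:gen} in the first two coordinates. For $k=3,\dots,d$, add $L$ sensors at $\sqrt G\,e_k$, where $e_k$ is the $k$th unit vector. Let $O$ be the matrix of a team for the target at $o$, and let $O_0$ be the planar matrix of its original sensors. Extend a unit vector $a\in\mathbb R^2$ by the coordinates $a^To/\sqrt G$. The extended vector has length at least one and is orthogonal to all new rows. Thus $\sigma_{\min}(O)\le\sigma_{\min}(O_0)$, while $\sigma_{\max}(O)\ge\sigma_{\max}(O_0)$. The optimum therefore does not increase.

On the other hand, extend an intended team by one new sensor for each $k$. Since $|o|/\sqrt G\to0$, its matrix is $\operatorname{diag}(O_0,\sqrt G\,I_{d-2})(I_d+o(1))$. As $\sigma_{\min}(O_0)\le\sqrt G=o(U_0)$, it retains its planar value up to a factor $1+o(1)$. The same gap follows.
\end{proof}

\subsection*{Proof for Theorem~\ref{t:space}}
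\begin{proof}
Consider three-dimensional matching with three classes of $n$ elements, where each element lies in one, two or three hyperedges. Petrank~\cite{petrank} showed that, for some $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those with no matching larger than $(1-\gamma)n$. We first pass to triples of vectors with sum zero, following the idea of the classical reduction to 3-Partition~\cite{gj}.

\emph{Items.} Let $e_v$, one for each element $v$, together with $t_1$ and $t_2$, be the unit vectors of $\mathbb Z^{3n+2}$. For a hyperedge $(a,b,c)$ and $s\in\{0,1\}$, put
\[
a^s=e_a+st_1,\quad b^s=e_b+st_2,\quad c^s=e_c-s(t_1+t_2),\quad Q^s_{ab}=a^s+b^s,\quad R_{abc}=-e_a-e_b-e_c .
\]
Each element $v$ supplies one item $v^1$ and $\deg(v)-1$ items $v^0$, whose \emph{kind}, $1$, $2$ or $3$, is the class of $v$. Each hyperedge supplies $Q^0_{ab},Q^1_{ab}$ of kind $1$, then $R_{abc},0$ of kind $2$, and $-Q^0_{ab},-Q^1_{ab}$ of kind $3$. There are $N\le27n$ items.

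A triple is \emph{balanced} if it has one item of each kind and sum zero. Comparing coordinates shows that the balanced triples have the three forms
\[
(a^s,b^s,-Q^s_{ab}),\qquad(Q^s_{ab},R_{abc},c^s),\qquad(Q^s_{ab},0,-Q^s_{ab}).
\]
Given a perfect matching, put $s=1$ on its hyperedges and $s=0$ on the others. For each hyperedge use the first two forms with $s$ and the third with $1-s$. This partitions the items into balanced triples.

Conversely, suppose that disjoint balanced triples cover all but $W$ items. Every covered $c^1$ lies in a triple of the second form. The items $Q^1_{ab}$ and $-Q^1_{ab}$ are equally numerous, and the third form uses one of each. So every triple of the second form with $s=1$ can be paired with a separate triple $(a^1,b^1,-Q^1_{ab})$ or a separate uncovered copy of $-Q^1_{ab}$. This yields at least $n-W$ disjoint hyperedges. In the negative case, therefore, $W\ge\gamma n$.

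\emph{Construction.} Fix a small rational $\tau\in(0,1/91)$, and put
\[
x=(3,4,5),\qquad z=(3,4,-5)+\tau(4,-3,0),\qquad y^*=x\times z .
\]
These vectors are mutually orthogonal, and $|y^*|\ge|z|$. Suppose that $y\in\{-13,\dots,13\}^3$ is orthogonal to $z$. Then both $3y_1+4y_2-5y_3$ and $4y_1-3y_2$ vanish, so $y$ is a multiple of $x$.

Let $G=2^n$ and $X=G^{3n+3}$. For $Y\in\mathbb Z^{3n+2}$, put $\varphi(Y)=\sum_{r=1}^{3n+2}Y(r)G^r$. For an item of kind $k$, let $Y$ be its vector multiplied by $2$ if $k\in\{1,3\}$ and by $-1$ if $k=2$. Place a sensor for this item at
\[
(Xx_k,\ \varphi(Y)+y^*_k,\ z_k).
\]
A triple with one item of each kind is balanced exactly when $Y_1-2Y_2+Y_3=0$. For every balanced triple, put $Y_0=4Y_1-3Y_2$ and place a stationary target at $(0,\varphi(Y_0),0)$. Let $w=|z|/(X|x|)$.

\emph{Values.} By~\eqref{e:upper}, a balanced triple has value at most $w$ for any target. For its own target, $Y_k-Y_0=x_k(Y_2-Y_1)$. The columns are then $Xx$, $y^*+\varphi(Y_2-Y_1)x$ and $z$. Since $\varphi(Y_2-Y_1)=o(X)$, the matrix equals $[\,Xx\ \ y^*\ \ z\,](I_3+o(1))$, and the value is $(1-o(1))w$.

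We claim that, for a constant $c'>0$ and large $n$, every other team of $K$ sensors has value at most $(1-c')Kw/3$. Teams with $K\le2$ have value zero. For the rest we apply~\eqref{e:upper}, with $\Delta$ the distance of the third column from the span of the first two.

\textbf{Case 1}: $K\ge4$. The value is at most $\max_k|z_k|/(Xx_k)=(1+O(\tau))w$, which suffices for small $\tau$.

\textbf{Case 2}: $K=3$ and some kind is repeated. At $\tau=0$, the first column is $X$ times as long as the third. Their inner product is $X$ times a sum of three numbers from $\{9,16,-25\}$ with a repetition, so it is nonzero. The distance of the third column from the span of the first is thus strictly less than its length. There are finitely many patterns of kinds, so the claim holds for small $\tau$ by continuity.

\textbf{Case 3}: $K=3$, the kinds are distinct, and the triple is not balanced. The second column is $y^*+\sum_rG^ry^{(r)}$, where $y^{(r)}_k=Y_k(r)-Y_0(r)\in\{-13,\dots,13\}$. Not all $y^{(r)}$ are multiples of $x$, for otherwise $Y_1-2Y_2+Y_3=0$. Let $r$ be the largest exception. Modulo $x$, the second column is $G^r(y^{(r)}+O(1/G))$. The vector $y^{(r)}$ comes from a fixed finite set and is not orthogonal to $z$. Hence $\Delta\le(1-c')|z|$ for large $n$, which proves the claim.

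In the positive case $\OPT\ge(1-o(1))Nw/3$. In the negative case $\OPT\le(N-c'\gamma n)w/3$. Since $N\le27n$, this is a constant relative gap.
\end{proof}

\begin{thebibliography}{99}
\bibitem{zt} L. Zhou and P. Tokekar, ``A lower bound on observability for target tracking with range sensors and its application to sensor assignment,'' arXiv:1706.00871, 2017.
\bibitem{zt2} L. Zhou and P. Tokekar, ``Sensor assignment algorithms to improve observability while tracking targets,'' \emph{IEEE Trans. Robotics}, 2019. arXiv:1709.06428.
\bibitem{krener} A. J. Krener and K. Ide, ``Measures of unobservability,'' in \emph{Proc. IEEE CDC}, 2009.
\bibitem{isler} V. Isler, S. Khanna, J. Spletzer and C. J. Taylor, ``Target tracking with distributed sensors: The focus of attention problem,'' \emph{Computer Vision and Image Understanding}, vol.~100, 2005.
\bibitem{gibson} M. Gibson, G. Kanade, E. Krohn and K. Varadarajan, ``Quasi-polynomial time approximation schemes for target tracking,'' arXiv:0907.1080, 2009.
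\bibitem{goossens} D. Goossens, S. Polyakovskiy, F. C. R. Spieksma and G. J. Woeginger, ``The focus of attention problem,'' \emph{Algorithmica}, vol.~74, 2016.
\bibitem{wang} C. Wang, D. Yu and W. Yu, ``A $(3/2+\varepsilon)$-approximation for weighted 3-set packing,'' arXiv:2611.28541, 2026.
\bibitem{brown} A. Brown, A. Laddha and M. Singh, ``Maximizing the minimum eigenvalue in constant dimension,'' arXiv:2401.14317, 2024.
\bibitem{arora} S. Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{hm} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol.~32, 1985.
\bibitem{lampis} M. Lampis, ``Parameterized approximation schemes using graph widths,'' in \emph{Proc. ICALP}, 2014.
\bibitem{mph} U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier and V. Syrgkanis, ``A unifying hierarchy of valuations with complements and substitutes,'' arXiv:1408.1211, 2014.
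\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{petrank} E. Petrank, ``The hardness of approximation: Gap location,'' \emph{Computational Complexity}, vol.~4, 1994.
\bibitem{gj} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
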